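# Tight Limits on Markov Approximation With Bounded Back-Off Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov approximation schedules a wireless network to within $\frac1\beta\log|\mathcal F|$ of the optimal utility, where $\mathcal F$ is the family of independent sets. Hardware limits $\beta$, because a link's ratio of start rate to stop rate cannot exceed some cap $e^B$. We determine the worst-case cost of this cap. Our upper bounds use CSMA. Our lower bounds hold for every time-reversible Markov chain on $\mathcal F$ whose links switch one at a time and observe a fixed number of hops. On unit-disk networks of bounded degree, a $1-\varepsilon$ fraction of capacity requires $B=\Theta(\varepsilon^{-3})$ in the worst case as $\varepsilon\to0$. On $n$-link networks of maximum degree three, it requires $B=\Theta(n^{1-\Theta(\varepsilon)}/\varepsilon)$ for small $\varepsilon\ge2^{-cn}$. For concave utilities of slope at most one, the worst-case utility loss is $\Theta(n/B)$ throughout $1\le B\le2^{cn}$. Hence no local reversible design improves the order of the log–sum–exp guarantee in this range.**

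***Index Terms*—CSMA, hard-core model, lower bounds, Markov approximation, time-reversible Markov chains, unit-disk graphs.**

## I. Introduction

Distributed scheduling algorithms are often obtained by adding an entropy term to a combinatorial objective and realizing the new optimum with a time-reversible Markov chain. Chen, Liew, Shao, and Kai [1] developed this method, called Markov approximation, from the adaptive CSMA algorithms of [2] and [3]. Two facts govern its accuracy in wireless networks:

1) The utility loss is at most $\frac1\beta\log|\mathcal F|$.
2) A link with price $\lambda_l$ needs the back-off rate $\exp(\beta\lambda_l)$. Slot and packet lengths limit this rate, to about 530 in the example of [1, Sec. III-C.3].

The logarithm of the back-off rate is therefore the scarce resource. Jiang, Shah, Shin, and Walrand [4] showed that a value of order $n/\varepsilon$ brings $n$ links within $\varepsilon$ of capacity. For a fixed network, Jiang and Walrand [5] improved this to $O(\log\frac1\varepsilon)$, with network-dependent constants. Bounds independent of $n$ are known for matchings [6] and for chordal graphs of bounded degree [7].

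Three questions remain. Is there a size-independent bound for networks in the plane, and what is its order? Is bounded degree enough for such a bound? Could a different reversible chain, with rates that react to nearby activity, do better than the entropy solution?

We answer all three. The lower bounds below cover every reversible chain on the independent sets with single-link transitions and a fixed sensing radius $k$. Constants may depend on $k$.

1) We replace $\log|\mathcal F|$ by a discounted sum of local entropies. This gives $B=O(\varepsilon^{-3})$ on unit-disk networks of bounded degree, whatever their size.
2) We construct unit-disk networks of maximum degree three that require $B=\Omega(\varepsilon^{-3})$ as $\varepsilon\to0$.
3) For general networks of maximum degree three, we show that the worst-case requirement has order $n^{1-\Theta(\varepsilon)}/\varepsilon$, for small $\varepsilon\ge2^{-cn}$.
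4) For concave utilities of slope at most one, we show that the loss bound of [1] is tight up to a constant factor for $1\le B\le2^{cn}$.

Section II develops the general bounds, and Sections III–V apply them to three cases. Section VI concludes. The longer proofs appear in the Appendix.

## II. Markov Approximation Under a Cap

### A. Settings

Let $G$ be a conflict graph on $n$ unit-capacity links, and let $\mathcal F$ be its family of independent sets. The capacity region $\Lambda$ is the convex hull of their indicator vectors. Let $N_j(l)$ be the set of links within $j$ hops of $l$. Logarithms are natural unless marked, and $c,C$ denote positive constants that may change from line to line.

A *design* is a time-reversible Markov chain on $\mathcal F$ whose transitions add or remove one link, all such transitions having positive rates. Let $\pi$ be its stationary distribution. For $l\notin f$ with $f+l\in\mathcal F$, detailed balance gives

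$$r_l(f)\triangleq\log\frac{q_{f,f+l}}{q_{f+l,f}}=\log\frac{\pi(f+l)}{\pi(f)}. \tag{1}$$

The design has *cap* $B\ge0$ if $r_l(f)\le B$ always. It is *$k$-local* if $r_l(f)$ depends only on $l$ and $f\cap N_k(l)$. Its rates may be tuned with full knowledge of the network and the demand. The throughput of link $l$ is $s_l=\pi\{f:l\in f\}$.

The chains obtained from the log–sum–exp approximation have $r_l(f)=\beta\lambda_l$. They are $0$-local, and we refer to $0$-local designs as CSMA.

Define $B_k(G,\varepsilon)$ as the infimum of the caps $B$ for which every $\boldsymbol y\in\Lambda$ admits a $k$-local design with cap $B$ and $\boldsymbol s\ge(1-\varepsilon)\boldsymbol y$. Clearly $B_k\le B_0$. Without locality, a small cap is enough.

*Proposition 1:* For every $G$, $\boldsymbol y\in\Lambda$, and $0<\varepsilon<1$, some design with cap $\log(2/\varepsilon)$ has $\boldsymbol s\ge(1-\varepsilon)\boldsymbol y$.

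*Proof:* Mix a distribution of mean $\boldsymbol y$ with the uniform distribution on $\mathcal F$, giving the latter weight $\varepsilon/2$. Then delete each active link independently with probability $\varepsilon/2$. The resulting law $\pi$ is positive, has mean at least $(1-\varepsilon)\boldsymbol y$, and satisfies $\pi(f+l)\le(2/\varepsilon)\pi(f)$. Choose rates according to (1). ■

### B. A Localized Entropy Bound

Let $\mathcal F_j(l)$ be the family of independent subsets of $N_j(l)$.

*Theorem 1:* For every $G$, $\boldsymbol y\in\Lambda$, and $0<\varepsilon<1$, there is a CSMA design with $\boldsymbol s\ge(1-\varepsilon)\boldsymbol y$ and

$$0\le r_l\le\sum_{j\ge1}(1-\varepsilon)^{j-1}\log|\mathcal F_j(l)|\qquad\forall l. \tag{2}$$

*Proof:* Write $r(f)=\sum_{i\in f}r_i$, and maximize

$$(1-\varepsilon)\,\boldsymbol r^T\boldsymbol y-\log\sum_{f\in\mathcal F}e^{r(f)}$$

over $\boldsymbol r\ge0$. The objective is at most $-\varepsilon\max_i r_i$, so a maximizer exists. For $\pi(f)\propto e^{r(f)}$, the KKT conditions give $s_i\ge(1-\varepsilon)y_i$ and $r_is_i=(1-\varepsilon)r_iy_i$.

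Fix $l$, and put $w_j=\max_{f\in\mathcal F_j(l)}r(f)$ and $S=N_{j+1}(l)$. Condition on $f\setminus S$. Every member of $\mathcal F_j(l)$ remains a possible value of $f\cap S$, so the conditional log-partition function is at least $w_j$. That function equals the conditional mean of $r(f\cap S)$ plus the conditional entropy. Averaging gives

$$w_j\le\sum_{i\in S}r_is_i+\log|\mathcal F_{j+1}(l)|\le(1-\varepsilon)w_{j+1}+\log|\mathcal F_{j+1}(l)|,$$

where the last step uses $\boldsymbol y\in\Lambda$. Since $w_0=r_l$ and the $w_j$ are bounded, iteration proves (2). ■

*Remarks:* The right side of (2) is at most $\varepsilon^{-1}\log|\mathcal F|$. Roughly, a link pays for the entropy within $1/\varepsilon$ hops, amplified by $1/\varepsilon$. The next construction forces both effects.

### C. Construction of Hard Networks

We build an auxiliary graph $H$, convert it to a network, and choose a demand.

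*1) Cells:* A *cell* has vertices $u,z,v,g,h$ and edges $uz,zg,gu,zv,gh$. We name five of its independent sets:

$$\mathsf R=\{z,h\},\quad\mathsf U=\{u,h\},\quad\mathsf V=\{v,g\},\quad\mathsf W=\{u,v,h\},\quad\mathsf O=\{g\}.$$

We call $\mathsf R$ the *rest* state. To let a cell $X$ *guard* a cell $Y$ is to add the edges $h_Xu_Y$ and $v_Xv_Y$.

A *block* attaches new cells to an existing *top* cell $X$. There are three types.

| Block | New cells, in order | Added edges |
|---|---|---|
| Splitter | $Y_1,\dots,Y_4$ | $X$ guards every $Y_i$. |
| Doubler | $Q,P_1,P_2,Y$ | $X$ guards $Q$ and $P_2$, and $Q$ guards $P_1$. Add $v_{P_1}v_{P_2}$, $h_{P_1}u_Y$, $h_{P_2}v_Y$. |
| Halver | $P_1,P_2,Y$ | $X$ guards $P_1$ and $P_2$, and both of these guard $Y$. Add $u_{P_1}u_{P_2}$. |

The cells named $Y$ or $Y_i$ are the *bottom* cells.

Start with a *root* cell that has the extra edge $uv$. Attach a block to it. In each later round, attach blocks of a single type to all bottom cells of the preceding round. The resulting graph $H$ has *type* $(J,D,m)$ if:

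- the first $J\ge1$ rounds use doublers;
- the other rounds consist of $D\ge1$ splitter rounds and $m\ge0$ halver rounds;
- every halver round is immediately followed by a splitter round.

Order the cells by creation. Each cell is adjacent to at most six others, and each $h$ has at most four neighbors outside its cell. Every edge between two cells meets the later cell in $u$ or $v$.

The purpose of guarding is as follows. A guard in state $\mathsf R$, $\mathsf U$, or $\mathsf V$ keeps its guarded cells out of $\mathsf W$. If it drops to $\mathsf O$, the four cells of a splitter can all enter $\mathsf W$ without disturbing later cells at rest. Our demand makes this exchange rare, so the weight of $v_X$ must pay for all four gains.

*2) The Network:* A *skeleton* of $H$ is a graph of maximum degree three whose vertices are partitioned into induced trees, one for each vertex of $H$. The trees of $a$ and $b$ are joined by exactly one edge if $ab\in E(H)$, and by none otherwise. The *simple skeleton* replaces each vertex $a$ by a path with $\deg(a)$ vertices, each carrying one edge of $a$.

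Given a skeleton and $k\ge1$, replace each tree edge by a path of length $4k$. Replace each other edge by a path of length $4k+1$, and call its middle edge a *contact*. The result is a *$k$-realization* of $H$.

Deleting the contacts leaves one tree $T_a$ for each vertex $a$ of $H$. It is at most $7k$ times as large as the corresponding skeleton tree. Write its bipartition as $T_a^1\cup T_a^0$, where $T_a^1$ contains the skeleton vertices. All contact endpoints in $T_a$ lie in $T_a^1$, and distinct contacts are at least $4k$ hops apart.

*3) The Demand:* Put $\gamma=10^{-3}$. Each cell independently requests $\mathsf U$, $\mathsf V$, or $\mathsf R$, with probabilities $\gamma$, $\gamma$, and $1-2\gamma$. Process the cells in order. A cell receives its request unless this conflicts with an earlier cell, in which case it takes $\mathsf R$. The outcome is an independent set of $H$. Let $x_a$ be the probability that it contains $a$, and set

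$$y_l=x_a\quad(l\in T_a^1),\qquad y_l=1-x_a\quad(l\in T_a^0). \tag{3}$$

Activating $T_a^1$ for the selected vertices and $T_a^0$ for the others shows that $\boldsymbol y\in\Lambda$.

*Lemma 1:* In every cell, $x_u+x_z+x_v=x_g+x_h=1$, $x_g=x_v$, and $\gamma^3/2\le x_u,x_v\le\gamma$. Moreover, $x_v-\sum_a x_a\ge\gamma^3/3$, where $a$ runs over the neighbors of $h$ outside the cell.

See Appendix A for the proof.

### D. The General Lower Bound

Draw $f$ from the stationary distribution of a design. The set $I=\{a:f\cap T_a=T_a^1\}$ is independent in $H$. For each cell $X$, define

$$\eta_X=4\sum_{a\in X}\sum_{l\in T_a}(y_l-s_l)^+,\qquad\sigma_X=\eta_X+\Pr(u_X,v_X\in I).$$

The next lemma describes how throughput shortfalls propagate from the root.

*Lemma 2:* Every cell satisfies $\Pr(h_X,v_X\notin I)\le\sigma_X$, and $\sigma_{\rm root}=\eta_{\rm root}$. Consider a block with top cell $X$, and let $\bar\eta$ be the sum of $\eta$ over its new cells. Each new cell has $\sigma\le2\sigma_X+\bar\eta$. Each bottom cell $Y$ has

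$$\sigma_Y\le\kappa\,\sigma_X+\bar\eta, \tag{4}$$

where $\kappa=1,2,\frac12$ for a splitter, doubler, and halver, respectively.

*Theorem 2:* There are absolute constants $\delta,c>0$ with the following property. Suppose that a component of $G$ is a $k$-realization of a graph of type $(J,D,m)$. Let $K$ bound $|T_a|$ when $a$ is $v_{\rm root}$ or one of its neighbors. If a $k$-local design with cap $B$ has $\sigma_X\le\delta$ for all cells $X$, then

$$B+1\ge cK^{-2}\,2^{J+2D-m}. \tag{5}$$

These two results are proved in Appendices B and C.

## III. Case 1: Unit-Disk Networks

### A. Settings

In a unit-disk network, links are points in the plane. Two links conflict exactly when their distance is at most one.

### B. The Optimal Cap

*Theorem 3:*

a) Every unit-disk network of maximum degree $\Delta$ satisfies $B_0(G,\varepsilon)\le18\,\varepsilon^{-3}\log(\Delta+2)$ for $0<\varepsilon<1$.

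b) There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $0<\varepsilon\le c/k$, some unit-disk network of maximum degree three with at most $C\varepsilon^{-2}$ links satisfies

$$B_k(G,\varepsilon)\ge c\,k^{-5}\varepsilon^{-3}-1.$$

Part b) needs a layout with small trees, which Appendix D supplies.

*Lemma 3:* The graph of type $(J,D,0)$ has a skeleton with $O(J^2+4^D)$ vertices whose $k$-realization is a unit-disk graph for every $k\ge1$. Its skeleton trees have the following sizes, with absolute implied constants:

- $O(1)$ in the root;
- $O(j)$ in the new cells of the $j$th doubler, except for the bottom cell of the last doubler, where the bound is $O(J+2^D)$;
- $O(2^i)$ in the new cells of the $i$th splitter round, counted from the last.

*Proof of Theorem 3:* a) The set $N_j(l)$ lies in a square of side $2j$. Divide this square into $9j^2$ squares of side $2/3$. The links in each small square form a clique of size at most $\Delta+1$. Thus $\log|\mathcal F_j(l)|\le9j^2\log(\Delta+2)$. Apply (2) and $\sum_j j^2(1-\varepsilon)^{j-1}\le2\varepsilon^{-3}$.

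b) Use Lemma 3 with $D=J$, and take the demand (3). If $\boldsymbol s\ge(1-\varepsilon)\boldsymbol y$, every link falls short by at most $\varepsilon$. By Lemma 2, every cell satisfies

$$\sigma_X\le Ck\varepsilon\Big(2^J+\sum_{j=1}^Jj\,2^{J-j}+\sum_{i=1}^J2^i\Big)\le C_1k\varepsilon\,2^J.$$

Choose the largest $J$ with $C_1k\varepsilon2^J\le\delta$. Then $J\ge1$ when $k\varepsilon$ is small enough. Since $K=O(k)$, Theorem 2 gives

$$B+1\ge ck^{-2}8^J\ge c'k^{-5}\varepsilon^{-3}.$$

The network has $O(k4^J)=O(\varepsilon^{-2})$ links. ■

### C. Discussions

First, the $O(\log\frac1\varepsilon)$ bound of [5] cannot be made uniform, even over unit-disk networks of degree three. On a line, the conflict graph is chordal, and Van Houdt's formula [7] gives rates polynomial in $1/\varepsilon$ at bounded degree. In the plane, the worst-case rate is $\exp(\Theta(\varepsilon^{-3}))$.

Second, moderate extra sensing does not help. Proposition 1 achieves rate ratio $2/\varepsilon$ with global information. By Theorem 3, any guarantee of ratios polynomial in $1/\varepsilon$ needs sensing radius at least $\varepsilon^{-3/5+o(1)}$.

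Third, the closest earlier lower bounds concern maximum-entropy multipliers. Singh and Vishnoi [8] bounded their norm by $\log|\mathcal F|$ divided by the distance to the boundary. Straszak and Vishnoi [9] constructed integer families with superpolynomial multipliers. Franks and Reichenbach [10] did so for Boolean families arising in array scaling. These examples use exponentially fine accuracy. We share their idea that marginals inside a face constrain the direction of the multipliers. Our bounds additionally respect sparsity and geometry, match the upper bound in order, and cover distributions that are not of product form.

Several tools are classical. Parity-preserving subdivision and vertex splitting come from the study of stable set polytopes [11], [12]. Unit-disk realization through grid drawings follows [13], and our splitter layout is the H-tree of VLSI design [14]. Comparing optimal weights on successive balls, as in Theorem 1, is familiar from approximation schemes such as [15].

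## IV. Case 2: Networks of Bounded Degree

### A. Settings

We now keep the degree bound and drop the geometry. In this section and the next, $k\ge1$ is fixed and the lower-bound constants may depend on it.

### B. Dependence on Network Size

*Theorem 4:*

a) If $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$, and $0<\varepsilon\le1/2$, then $B_0(G,\varepsilon)\le Cn^{1-\varepsilon/\log\Delta}/\varepsilon$, with $C$ absolute.

b) There are $c,C>0$ such that, for $0<\varepsilon\le c$ and $n\ge C\log(1/\varepsilon)$, some $n$-link network of maximum degree three satisfies $B_k(G,\varepsilon)\ge c\,n^{1-C\varepsilon}/\varepsilon$.

*Proof:* a) Use $\log|\mathcal F_j(l)|\le\min\{n,2\Delta^j\}$ in (2), and split the sum at $j_0=\lfloor\log_\Delta n\rfloor$. Since $\Delta(1-\varepsilon)\ge3/2$, the terms with $j\le j_0$ total at most $6n(1-\varepsilon)^{j_0-1}$. The others total at most $n(1-\varepsilon)^{j_0}/\varepsilon$. Finally, $(1-\varepsilon)^{j_0-1}\le4n^{-\varepsilon/\log\Delta}$.

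b) Use the simple skeleton, so that $K=O(k)$. If $\boldsymbol s\ge(1-\varepsilon)\boldsymbol y$, then $\eta_{\rm root}$ and every block sum $\bar\eta$ are at most $C_2\varepsilon$. Let $J$ be the largest integer with $2^{J+1}C_2\varepsilon\le\delta/4$, and put $\ell=\lfloor\delta/(16C_2\varepsilon)\rfloor$. Both are positive for small $\varepsilon$. Insert a halver round before splitter rounds $\ell+1,2\ell+1,\dots$, so that $m\le D/\ell$.

By Lemma 2, $\sigma\le\delta/4$ throughout the doublers. A run of $\ell$ splitter rounds raises this bound to at most $5\delta/16$. The next halver has $\sigma\le11\delta/16$ in all its new cells and $\sigma\le7\delta/32<\delta/4$ in its bottom cell. By induction, $\sigma\le\delta$ everywhere.

The realization has at most $C_3(J+4^D)$ links. Our assumption on $n$ ensures $C_3J\le n/2$ and allows a largest $D\ge1$ with $C_34^D\le n/2$. Add isolated links to reach $n$. Since $2^m\le n^{1/\ell}\le n^{C\varepsilon}$, Theorem 2 gives $B+1\ge cn^{1-C\varepsilon}/\varepsilon$. For small $\varepsilon$ the right side exceeds two, so the additive one can be absorbed. ■

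*Remarks:* (i) For large $n$ and $2^{-cn}\le\varepsilon\le1/\log n$, the general bound $O(n/\varepsilon)$ is attained at degree three. (ii) Kahn and Kayll [6] proved that hard-core distributions on matchings have weights bounded in terms of $\varepsilon$ when their marginals lie in $1-\varepsilon$ times the matching polytope. Part b) rules out the analogue for independent sets of bounded-degree graphs.

## V. Case 3: Utility Maximization

### A. Settings

Give each link a single-hop flow with utility $U_l$. Call the utilities *admissible* if they are twice differentiable, increasing, and strictly concave, as in [1], and are normalized by $U_l'\le1$. The *loss* of a design is

$$\max_{\boldsymbol y\in\Lambda}\sum_lU_l(y_l)-\sum_lU_l(s_l).$$

### B. Tightness of the Entropy Gap

Part a) below restates the guarantee of [1]–[4] in terms of the cap. Part b) is its converse.

*Theorem 5:*

a) For every network, admissible utilities, and $B>0$, some CSMA design with cap $B$ has loss at most $\frac1B\log|\mathcal F|\le\frac nB\log2$.

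b) There is $c>0$ such that the following holds for all large $n$ and all $1\le B\le2^{cn}$. Some $n$-link network of maximum degree three has admissible utilities for which every $k$-local design with cap $B$ loses at least $cn/B$. If $B\le2^{c\sqrt n}$, the network can also be taken to be unit-disk.

*Proof:* a) Maximize total utility plus $1/B$ times the entropy over distributions on $\mathcal F$. The maximizer has full support. Its KKT conditions give the product form with $r_l=BU_l'(s_l)\le B$. The entropy lies in $[0,\log|\mathcal F|]$, which bounds the loss.

b) Use type $(J,D,0)$, with the simple skeleton ($p=1$) or that of Lemma 3 ($p=2$). The realization has at most $C_3(J^p+4^D)$ links. Lemma 2 gives $\sigma_X\le2^{J+2}\sum_l(y_l-s_l)^+$, where the sum is over the realization. Theorem 2 therefore supplies $c_1>0$ such that

$$c_12^J4^D>B+1\quad\Longrightarrow\quad\sum_l(y_l-s_l)^+>\delta\,2^{-J-2}. \tag{6}$$

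For a constant $C'$ fixed below, assume $n\ge4C'$ and $\log_2B\le(n/C')^{1/p}$. Take the largest $D$ with $4^D\le\min\{4B,n/C'\}$. Then take the least $J\ge1$ satisfying the premise of (6). Minimality gives $2^J4^D\le C_4B$.

If $4^D>B$, then $J\le\log_2C_4$. Otherwise $4^{D+1}>n/C'$, and $J\le\log_2C_4+4^{(D+1)/p}$. In both cases $J^p\le C_54^D$, with $C_5$ independent of $C'$. Set $C'=C_3(C_5+1)$.

Take $\lfloor n/(C'4^D)\rfloor$ disjoint copies, and add isolated links of demand zero to reach $n$. Applying (6) to each copy gives, for some $c_2>0$,

$$\sum_l(y_l-s_l)^+\ge\frac{\delta n}{8C'2^J4^D}\ge\frac{2c_2n}{B}.$$

Put $\theta=c_2/B$ and

$$U_l(\xi)=-\theta\log\big(e^{-\xi/\theta}+e^{-y_l/\theta}\big).$$

This utility is admissible and lies between $\min\{\xi,y_l\}-\theta\log2$ and $\min\{\xi,y_l\}$. Since $\boldsymbol y\in\Lambda$, the loss is at least $2c_2n/B-n\theta\log2\ge c_2n/B$. ■

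*Remarks:* The instance depends on $n$, $B$, and $k$. The conclusion is stronger than tightness of the log–sum–exp inequality, because it also excludes any other prices or regularizer whose solution is realized by a $k$-local design with the same cap.

## VI. Conclusion

Among reversible designs with a fixed sensing radius, Markov approximation uses a limited back-off rate optimally in the worst case. This holds up to constant factors for capacity on bounded-degree unit-disk networks, and for utility loss in the range of Theorem 5.

The lower-bound constants are very small, so the results are asymptotic and give no numerical prediction for 802.11 parameters. They concern time-homogeneous reversible chains whose state is the set of active links. Whether irreversible local chains on the same state space can achieve rate ratios polynomial in $1/\varepsilon$ is left open.

## Appendix

### A. Proof of Lemma 1

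The identities and upper bounds are immediate from the construction.

For the lower bounds, prescribe $\mathsf U$ or $\mathsf V$ to a cell. Whenever a prescribed $u$ or $v$ is adjacent to the $h$ of an earlier cell, prescribe $\mathsf V$ to that cell, and repeat.

A prescription of $\mathsf V$ propagates only from the bottom cell of a doubler to its $P_2$, where it stops. A prescription of $\mathsf U$ propagates directly to at most one cell, except at the bottom of a halver. There it propagates to $P_1$ and $P_2$ and stops. Thus at most three cells receive prescriptions.

These prescriptions do not conflict. Edges incident to an $h$ have been handled, at most one cell is in $\mathsf U$, and no two cells prescribed $\mathsf V$ are joined by a $v$–$v$ edge. They are all granted if these cells request them and their at most 18 other neighboring cells request $\mathsf R$. Hence

$$x_u,x_v\ge\gamma^3(1-2\gamma)^{18}\ge\gamma^3/2.$$

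An outside neighbor $a$ of $h_X$ is the $u$ or $v$ of a later cell. It is selected only if $X$ is in $\mathsf V$ and that later cell makes the corresponding request. These events are independent, so $x_a\le\gamma x_{v_X}$. The last claim follows from $(1-4\gamma)\gamma^3/2\ge\gamma^3/3$. ■

### B. Proof of Lemma 2

Call $T_a$ *clean* if $f\cap T_a$ equals $T_a^0$ or $T_a^1$. This holds whenever every edge of $T_a$ has an active endpoint. An edge $ll'$ of $T_a$ has none with probability $1-s_l-s_{l'}$, and $y_l+y_{l'}=1$. Put $\zeta_a=\sum_{l\in T_a}(y_l-s_l)^+$. Since degrees are at most three, $T_a$ is unclean with probability at most $3\zeta_a$.

Considering one link of $T_a^1$ gives $\Pr(a\in I)\ge x_a-4\zeta_a$. Considering one link of $T_a^0$ gives $\Pr(a\in I)\le x_a+\zeta_a$. Therefore

$$\Pr(\text{some tree of }X\text{ is unclean})\le\eta_X,\qquad\sum_{a\in X}|\Pr(a\in I)-x_a|\le\eta_X. \tag{7}$$

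Write $d_X=\Pr(u_X,v_X\in I)$ and $e_X=\Pr(h_X,v_X\notin I)$. If $h,v\notin I$, then $I$ misses $\{g,h\}$ or misses $\{u,z,v\}$. Consequently,

$$e_X\le\Big(1-\sum_{a\in\{g,h\}}\Pr(a\in I)\Big)+\Big(1-\sum_{a\in\{u,z,v\}}\Pr(a\in I)+d_X\Big)\le\sigma_X,$$

by Lemma 1 and (7). The root has $d=0$. If $X$ guards $Y$, then $d_Y\le e_X$. This settles the splitter.

In a doubler, $d_Q,d_{P_2}\le e_X$ and $d_{P_1}\le e_Q$. If $u_Y,v_Y\in I$, then $I$ misses $h_{P_1}$, $h_{P_2}$, and at least one of the adjacent vertices $v_{P_1},v_{P_2}$. Thus $d_Y\le e_{P_1}+e_{P_2}$.

In a halver, the edge $u_{P_1}u_{P_2}$ makes the events defining $d_{P_1}$ and $d_{P_2}$ disjoint. Hence $d_{P_1}+d_{P_2}\le e_X$. Also $d_Y\le\min_i e_{P_i}\le(e_{P_1}+e_{P_2})/2$.

Substituting $e\le\sigma=d+\eta$ in these inequalities proves all the claims. ■

### C. Proof of Theorem 2

Set

$$A=\log(4/\gamma^3),\qquad A'=5A+\log2,\qquad\delta=\min\{\gamma^3/200,\ e^{-A-8A'-1}\}.$$

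*Step 1: Effective weights.* For $l\in T_a$, the spacing of the contacts implies that $N_k(l)$ lies in $T_a$ and at most one neighboring tree.

Suppose that $f\cap T_b=T_b^0$ for every neighbor $b$ of $a$. We may then switch $T_a$ from $T_a^0$ to $T_a^1$, by first removing and then adding links one at a time. By (1) and locality, this multiplies $\pi$ by a factor $e^{\rho_a}$ that does not depend on the rest of $f$. Write $\rho(S)=\sum_{a\in S}\rho_a$ and $t_X=\rho_{v_X}$.

For $S\subseteq Z\subseteq V(H)$, let $E(Z,S)$ be the event that all trees of $Z$ are clean and $I\cap Z=S$. Suppose that $S,S'\subseteq Z$ are independent and that $Z$ contains all neighbors of $S\triangle S'$. Switch off the trees of $S\setminus S'$, and then switch on those of $S'\setminus S$. This is a bijection between the two events, and it gives

$$\Pr E(Z,S')=e^{\rho(S')-\rho(S)}\Pr E(Z,S). \tag{8}$$

In particular, $\rho(S')-\rho(S)\le-\log\Pr E(Z,S)$.

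*Step 2: Inequalities within a cell.* Fix a cell $X$. By (7), all trees of $X$ and its adjacent cells are clean except with probability at most $7\delta$.

First let $Z$ consist of $u,z$ and their neighbors. If those trees are clean, $u\in I$, and $v\notin I$, then $E(Z,\{u\})$ occurs. Thus

$$\Pr E(Z,\{u\})\ge(x_u-\delta)-d_X-7\delta\ge\gamma^3/4=e^{-A}. \tag{9}$$

Applying (8) with $S'=\{z\}$ gives $\rho(\mathsf U)-\rho(\mathsf R)\ge-A$.

Next let $Z$ consist of $z,v,g,h$ and their neighbors. Since $g\in I$ excludes $h$, we have $\Pr(v,g\in I)\ge\Pr(g\in I)-e_X\ge x_v-2\delta$. Excluding the outside neighbors $a$ of $h$ costs at most $\sum_ax_a+4\delta$. Lemma 1 now gives

$$\Pr E(Z,\mathsf V)\ge\gamma^3/3-13\delta\ge e^{-A}.$$

Applying (8) with $S'=\mathsf R$ gives $\rho(\mathsf V)-\rho(\mathsf R)\ge-A$. Applying it with $S'=\mathsf O$, and using $\Pr E(Z,\mathsf O)\le e_X\le\delta$, gives

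$$t_X\ge\log(1/\delta)-A\ge8A'+1. \tag{10}$$

Since $\mathsf W=\mathsf U+v$ and $\mathsf O=\mathsf V-v$, we also have

$$\rho(\mathsf W)-\rho(\mathsf R)\ge t_X-A,\qquad\rho(\mathsf O)-\rho(\mathsf R)\ge-t_X-A.$$

*Step 3: Inequalities within a block.* A block, including its top, has at most five cells. Let $Z$ be the union of these and their adjacent cells, at most 35 in all. By Lemma 1 and (7), a cell fails to be clean and at rest with probability at most $3\gamma+2\delta$. Hence all cells of $Z$ are clean and at rest with probability at least $1/2$.

Change some cells of the block from rest to $\mathsf O$, $\mathsf W$, or $\mathsf V$, keeping the set independent. By (8) and Step 2,

$$\sum_{X'\text{ changed to }\mathsf O}t_{X'}\ \ge\sum_{X'\text{ changed to }\mathsf W}t_{X'}-A'.$$

We use the following changes.

| Block | To $\mathsf O$ | To $\mathsf W$ | To $\mathsf V$ | Consequence |
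|---|---|---|---|---|
| Splitter | $X$ | $Y_1,\dots,Y_4$ | | $t_X\ge\sum_it_{Y_i}-A'$ |
| Doubler | $X$ | $Q,P_2$ | | $t_X\ge t_Q+t_{P_2}-A'$ |
| Doubler | $Q$ | $P_1$ | | $t_Q\ge t_{P_1}-A'$ |
| Doubler | $P_1$ | $Y$ | $P_2$ | $t_{P_1}\ge t_Y-A'$ |
| Doubler | $P_2$ | $Y$ | $P_1$ | $t_{P_2}\ge t_Y-A'$ |
| Halver | $X$ | one $P_i$ | | $t_X\ge t_{P_i}-A'$ |
| Halver | $P_1,P_2$ | $Y$ | | $t_{P_1}+t_{P_2}\ge t_Y-A'$ |

Independence within the block can be read from its edge list. No edge leaving the block causes a conflict: the top cell can gain only $g$, which has no outside neighbors, and later cells at rest contain neither $u$ nor $v$.

Put $\tau_X=t_X-8A'$, so that $\tau_X\ge1$ by (10). The table gives

$$\tau_X\ge\sum_i\tau_{Y_i}+23A',\qquad\tau_X\ge2\tau_Y,\qquad\tau_X\ge\tfrac12\tau_Y-\tfrac{11}2A'$$

for a splitter, doubler, and halver, respectively. Each halver is followed by a splitter, whose surplus covers the halver's additive loss. Working upward from the last round yields

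$$t_{\rm root}\ge2^{J+2D-m}. \tag{11}$$

*Step 4: Comparison with the cap.* Let $a=v_{\rm root}$, and let $f^\circ$ be the union of $T_b^0$ over the neighbors $b$ of $a$. Then

$$t_{\rm root}=\log\frac{\pi(f^\circ\cup T_a^1)}{\pi(f^\circ)}-\log\frac{\pi(f^\circ\cup T_a^0)}{\pi(f^\circ)}. \tag{12}$$

The first logarithm is at most $KB$. The cap is one-sided, so the second needs a separate lower bound.

Add the links of $T_a^0$ to $f^\circ$ one at a time, and consider a step $f'\to f'+l$. Choose a neighbor $b$ of $a$ with $N_k(l)\subseteq T_a\cup T_b$. The event $E=E(\{a,b\},\emptyset)$ has probability at least $e^{-A}$. For $b=z_{\rm root}$ this follows from (9). For every other $b$, it follows from the rest event of the first block.

For $f\in E$, obtain $\phi(f)$ by deleting the links of $N_k(l)$ that are not in $f'+l$. All members of $E$ agree on $N_k(l)$, so $\phi$ is injective. Moreover, $\phi(f)$ agrees with $f'+l$ on $N_k(l)$. At most $2K$ links are deleted, so locality and the cap give

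$$e^{r_l(f')}\,\pi(\phi(f)-l)=\pi(\phi(f))\ge e^{-2KB}\pi(f).$$

Summing over $E$ yields $r_l(f')\ge-2KB-A$. By (12),

$$t_{\rm root}\le KB+K(2KB+A)\le(3+A)K^2(B+1).$$

Together with (11), this proves (5). ■

### D. Proof of Lemma 3

*Step 1: Planar pieces.* Divide the edges of $H$ into *pieces*: the root cell, and one piece for each block. A block's piece contains its new cells and the pair $(h_X,v_X)$ of its top cell. Neighboring pieces share exactly one such pair.

In each piece, add a vertex called a *port* for the top pair and for each bottom pair, adjacent to both members of the pair. The root piece receives one port, at its own $(h,v)$. All three kinds of pieces are then planar.

- The root piece is a subdivision of $K_4$.
- In the other pieces, each vertex of a triangle $uzg$ has exactly one further edge. Contract each triangle to a degree-three vertex $o$. Undoing this contraction preserves planarity.
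- A contracted splitter is series-parallel. Between $h_X$ and $v_X$ it has the top port and four paths $h_X,o_Y,v_Y,v_X$. Each edge $o_Yv_Y$ is paralleled by a path through $h_Y$ and a port.
- A contracted doubler comes from the cube with opposite faces $(h_X,o_Q,o_{P_1},o_{P_2})$ and $(v_X,v_Q,v_{P_1},v_{P_2})$, matched in this order. Some edges are subdivided, and the resulting edge $o_Yv_Y$ is paralleled by a path through $h_Y$ and a port.

Split the vertices of degree above three into paths, respecting the embedding.

*Step 2: Templates.* In each piece, designate an *outer* port: the only port of the root, the bottom port of a doubler, and the top port of a splitter. Draw the piece on the sphere and remove a small disc around each port. This leaves two dangling wires at each hole, which we assign to the trees of the corresponding $h$ and $v$.

By a homeomorphism, make the outer hole the exterior of a square and the other holes equal square boxes inside it. For the splitter, arrange the four boxes in two aligned rows and two aligned columns. Only two wires meet each boundary, so their endpoints can be prescribed freely.

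Since degrees are at most three, the drawing can be routed along a sufficiently fine grid. Do so with the $h$ and $v$ wires ending at *pins* on the left side of each square, at heights one and two above its lower corner. This fixes three templates of constant size.

*Step 3: Assembly.* To fit a drawing of side $S$ into a box, insert at most $S$ grid columns through the box and equally many rows through it above its pins. Extend all edges that cross the inserted lines. When an edge between two trees is extended, assign its new vertices to one of them. Then identify the corresponding pins.

The stretched template has $O(S)$ vertices. Its side is at most $S+O(1)$ for a doubler. For a splitter it is at most $2S+O(1)$, because the four boxes share the inserted rows and columns.

Place the root inside the first doubler, that drawing inside the second doubler, and so on. The $j$th doubler template then has side and vertex count $O(j)$. Assemble the splitters from the last round upward, leaving the last round's boxes empty. A template in the $i$th round from the last has side and vertex count $O(2^i)$.

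Finally, reflect the doubler drawing in a vertical line and identify its outer pins with those of the splitter drawing. The result is a skeleton of $H$ that is a subgraph of the grid. Each tree lies in at most two templates, which gives the stated tree sizes. The total number of vertices is

$$O\Big(\sum_{j\le J}j+\sum_{i\le D}4^{D-i}2^i\Big)=O(J^2+4^D).$$

*Step 4: Unit-disk realization.* Scale the grid by $4k$. Place links at unit spacing along each tree edge. Divide each other edge into $4k+1$ steps: the first and last have length one, and the rest have length $(4k-2)/(4k-1)\in[2/3,1)$.

Consecutive links are within distance one. Nonconsecutive links on a segment are at least $4/3$ apart. Links that share no segment are at least $\sqrt2$ apart. The unit-disk graph of these points is therefore exactly the $k$-realization. ■
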